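\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Derivation of the Power of Event Weighted Tests for Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bickel, Kleijn and Rice expressed the signal to noise ratio of their test for periodicity in photon arrival times as a product of factors for source strength, event weighting, and agreement between template and light curve. We give a short and complete proof. The statistic is the squared length of a vector of Poisson sums, and a single formula supplies the cumulants of that vector under both hypotheses. The ratio follows with no classification of photon pairs and no Gaussian approximation. The proof allows general weights, varying sensitivity, frequency drift and infinitely many harmonics. It also corrects the constant by a factor $\sqrt2$, which affects no comparison of weights or templates.
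\end{abstract}

\section{Introduction}
A telescope observing a suspected pulsar records arrival times $t_1,\ldots,t_N$ in $[0,T]$, each with a mark $z_j$ such as energy and direction. Bickel, Kleijn and Rice (2008, hereafter BKR) proposed a test for periodicity that weights each photon according to its mark. Their main result, equation (23) of that paper,\footnote{Equation numbers attributed to BKR, and our corrections, refer to the arXiv version.} gives the signal to noise ratio of the test for any weight function and template. They support it with a sketch, which sorts pairs of photons by origin and retains a leading term. Our aim is a simpler argument that is also a full proof.

We use their model. Let $f_S$ and $f_B$ be the densities of source and background marks, let $\theta\in(0,1]$ be the source's share of the flux, and put $f_Z=(1-\theta)f_B+\theta f_S$. The points $(t_j,z_j)$ form a Poisson process with intensity
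\begin{equation}\label{model}
d\Lambda=\mu c(t)\,[\,f_Z(z)+\theta f_S(z)\gamma(\phi(t))\,]\,dt\,dz .
\end{equation}
Here $\mu>0$ is a rate, $c\ge0$ is the sensitivity, with $0<\int_0^Tc<\infty$, and $\phi$ is the phase function, for instance $ft+\dot ft^2/2$. The light curve $1+\gamma$ is a probability density on $[0,1]$, extended with period one. We write $\gamma_n=\int_0^1\gamma(x)e^{-2\pi inx}dx$, so that $\gamma_0=0$. The null hypothesis $H$ is that $\gamma=0$, and $K$ denotes the alternative with a given $\gamma$. With $\mu_0=\mu T^{-1}\int_0^Tc$, the expected number of photons under $H$ is $M=\mu_0T$.

Section 2 recalls the test, reviews earlier calculations and states the null distribution. Section 3 states the main result, and Section 4 gives examples. The proofs are in the Appendix.

\section{Score test}
Given a real weight function $w$ and the Fourier coefficients $\alpha_n=\overline{\alpha_{-n}}$ of a template, with $0<\sum_{n\ne0}|\alpha_n|^2<\infty$, the statistic is
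\begin{equation}\label{Q}
Q_T=\frac1T\sum_{n\ne0}|\alpha_n|^2|A_n|^2,\qquad
A_n=\sum_{j=1}^Nw(z_j)e^{2\pi in\phi(t_j)} .
\end{equation}
BKR arrive at it by averaging a squared score over the unknown phase of the template. That derivation yields the weight $w_{\rm opt}=\theta f_S/f_Z$, but we leave $w$ arbitrary. Write
\[
\zeta_r=\int w^rf_S\,dz,\qquad E(W^r)=\int w^rf_Z\,dz,
\]
and suppose that $0<E(W^2)<\infty$.

Unweighted statistics of this form were studied by Beran (1969), and Kerr (2011) applied weighted ones to the \emph{Fermi} telescope. Pletsch and Clark (2014) obtain the signal to noise ratio for finitely many harmonics and zero--one weights from a chi-square approximation. Nieder et al.~(2020) compute it for one harmonic by summing over pairs of photons, taking the weights to be the true source probabilities and the null phases to be exactly uniform. Guidorzi (2011) finds the exact variance of one Fourier power of binned Poisson counts. Our tools are classical. The cumulants of a Poisson sum come from Campbell's theorem (Rice, 1944; Kingman, 1993), and Brillinger (1972) used cumulants to study periodograms of point processes.

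We now make the approximations precise. Let $\langle u\rangle=\int_0^Tu(t)c(t)\,dt\big/\int_0^Tc(t)\,dt$ denote an average over the exposure, and let $c_n=\langle e^{2\pi in\phi}\rangle$. We call the distribution of $\phi$ modulo one under this average the \emph{folded exposure}. Limits are taken as $T\to\infty$ with the template and light curve fixed; $\mu,\theta,c,\phi$ and $w$ may depend on $T$. We assume throughout that
\begin{gather}
c_n\to0\ \text{ for each }n\ne0,\qquad M\sum_{n\ne0}|\alpha_n|^2|c_n|^2\to0,\label{leak}\\
\kappa=\frac{E(W^4)}{M\,[E(W^2)]^2}\to0 .\label{kappa}
\end{gather}
For fixed $\mu$, the assumption made by BKR is $M|c_n|^2\to0$ as $M\to\infty$. This gives (\ref{leak}) for every finite template, and for every template if it holds uniformly in $n$. Some such uniformity is needed: the second part of (\ref{leak}) is necessary for (\ref{mean}) below whenever $[E(W)]^2/E(W^2)$ stays away from zero. For fixed $w$ and $\theta$, condition (\ref{kappa}) says only that $M\to\infty$ and $E(W^4)<\infty$, and without a fourth moment $Q_T$ has infinite variance.

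Under these assumptions we prove in the Appendix that
\begin{align}
E_HQ_T&=(1+o(1))\,\mu_0E(W^2)\sum_{n\ne0}|\alpha_n|^2,\label{mean}\\
\sigma_H^2=\Var_HQ_T&=(2+o(1))\,[\mu_0E(W^2)]^2\sum_{n\ne0}|\alpha_n|^4 .\label{var}
\end{align}
Moreover, under $H$,
\begin{equation}\label{chi}
\frac{Q_T}{\mu_0E(W^2)}\ \longrightarrow\ \sum_{n\ge1}|\alpha_n|^2\xi_n
\end{equation}
in distribution, where the $\xi_n$ are independent $\chi^2_2$ variables. The scale can be estimated from the data, since $\sum_jw(z_j)^2/[ME(W^2)]\to1$ in probability.

The factor 2 in (\ref{var}) is missing from equation (20) of BKR. It arises because $A_{-n}=\overline{A_n}$, so that each term of (\ref{Q}) occurs twice.

\section{Power}
For the alternative we need the light curve to be compatible with the exposure. We assume either that $\gamma$ is Riemann integrable, or that the folded exposure has a density bounded uniformly in $T$. In the second case, which covers slowly varying sensitivity (Section 4.3), every light curve is allowed. The main result is that
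\begin{equation}\label{SNR}
\frac{E_KQ_T-E_HQ_T}{\sigma_H}
=\theta^2T\mu_0\,\mathcal E(w)
\left(\frac{\sum_{n\ne0}|\gamma_n|^2|\alpha_n|^2}{[\,2\sum_{n\ne0}|\alpha_n|^4\,]^{1/2}}+o(1)\right)+o(1),
\end{equation}
where
\begin{equation}\label{eff}
\mathcal E(w)=\frac{\zeta_1^2}{E(W^2)}
\end{equation}
is the efficiency of the weight function. This is the formula of BKR with the constant corrected. The relative error tends to zero whenever the template and light curve share a harmonic and $\theta^2T\mu_0\mathcal E(w)$ stays away from zero. Thus (\ref{SNR}) applies both to a fixed source and at the detection threshold, where $\theta$ is of order $T^{-1/2}$.

Their two optimality statements are instances of the Cauchy--Schwarz inequality. Since $\theta\zeta_1=E(WW_{\rm opt})$,
\begin{equation}\label{opt}
\mathcal E(w)=\frac{[E(WW_{\rm opt})]^2}{\theta^2E(W^2)}
\le\frac{E(W_{\rm opt}^2)}{\theta^2}=\frac1\theta\int w_{\rm opt}f_S\,dz,
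\end{equation}
with equality exactly when $W\propto W_{\rm opt}$. (The factor $\theta^{-2}$ is omitted in their equation (26).) Likewise, for a nonzero square integrable $\gamma$, the quotient of sums in (\ref{SNR}) is largest exactly when $|\alpha_n|^2\propto|\gamma_n|^2$.

Suppose finally that the source has phase $\phi_0$, while the statistic uses a frequency in error by $\Delta/T$ and a drift in error by $\Delta/T^2$. Then $\phi=\phi_0+\Delta q$, where $q(t)=t/T+t^2/(2T^2)$. If (\ref{leak}) holds for each fixed $\Delta$, and the assumption on the light curve holds for $\phi_0$, then (\ref{SNR}) remains true with $|\gamma_n|^2$ replaced by $|\gamma_n|^2|\rho_n|^2$, where
\begin{equation}\label{rho}
\rho_n=\langle e^{2\pi in\Delta q}\rangle,\qquad
1-(3\pi n\Delta/2)^2\le|\rho_n|^2\le1 .
\end{equation}
This is the factor $1-O((n\Delta)^2)$ of BKR. For uniform exposure, $|\rho_n|^2$ appears in equation (19) of Nieder et al.~(2020).

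\section{Examples}
\subsection{Template}
Take $c=1$ and $\phi(t)=ft$, with $fT$ a positive integer. The folded exposure is uniform, and identities (\ref{exactmean}) and (\ref{exactvar}) of the Appendix give, with no approximation,
\[
\frac{E_KQ_T-E_HQ_T}{\sigma_H}
=\frac{\theta^2T\mu_0\,\mathcal E(w)\sum_{n\ne0}|\gamma_n|^2|\alpha_n|^2}
{\big[\,2\sum_{n\ne0}|\alpha_n|^4+\kappa\,(\sum_{n\ne0}|\alpha_n|^2)^2\,\big]^{1/2}} .
\]
For the Rayleigh test, $w=1$ and the only nonzero coefficients are $\alpha_{\pm1}=1$. Then $Q_T/\mu_0=2|A_1|^2/M$ has null variance $4+4/M$, as befits a $\chi^2_2$ limit. The uncorrected formula would give 2.

\subsection{Weight function}
For a cut, $w$ is an indicator and $1/\kappa$ is the expected number of photons retained under $H$. Condition (\ref{kappa}) asks that this number be large. For the optimal weight, suppose that $f_S\le Cf_B$ and rescale to $w=f_S/f_Z$. Then $0\le W\le C$ and $E(W)=1$, so $\kappa\le C^2/M$ however weak the source.

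\subsection{Sensitivity}
Suppose that $\phi'$ is continuous and positive. Let $V$ be the total variation of $c/\phi'$, extended by zero outside $[0,T]$. The folded exposure has density
\[
h(x)=\frac1{\int_0^Tc}\ \sum_{t:\ \phi(t)-x\in\mathbb Z}\frac{c(t)}{\phi'(t)} .
\]
The sum is a Riemann sum of unit mesh for $\int(c/\phi')\,d\phi=\int c$, so it differs from that integral by at most $V$. Hence $|h-1|\le V/\int c$, and $M|c_n|^2\le\mu V^2/\int c$ for all $n\ne0$. If $M\to\infty$ and $\mu V^2/\int c\to0$, then $h$ is bounded and (\ref{leak}) holds for every template. For instance, if $c$ is the indicator of $J$ viewing periods and $\phi'=f+\dot ft\ge f_{\min}>0$, then $V\le2J/f_{\min}$.

\section{Conclusion and Discussion}
The argument dispenses with two steps of the original derivation. The first is the second order moment measure of the weighted arrivals. BKR compute it under each hypothesis, separating coincident photons and three kinds of distinct pairs, and must then decide which of the resulting integrals dominates. They already write the null expectation as a variance plus a squared mean. When time and mark are treated as a single Poisson point, that one decomposition also covers the alternative, and everything to be discarded lies in two explicit terms.

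The second step is the Gaussian approximation. BKR support their null variance only through a chi-square limit, and Pletsch and Clark take the same route. To make this a proof one needs a joint central limit theorem, control of the high harmonics, and uniform integrability of the normalized $Q_T^2$. One fourth cumulant replaces all three. The limit (\ref{chi}) is proved below for completeness and plays no part in (\ref{SNR}).

Like the calculations of BKR, ours take the weight function to be chosen in advance. They do not account for dead time or for a source spectrum that varies with phase.

\section{Appendix}
All the assertions are unchanged by rescaling $w$ or the template. We therefore take $E(W^2)=1$ and $\sum_{n\ne0}a_n=1$, where $a_n=|\alpha_n|^2=a_{-n}$. For sequences put $(x,y)=\sum_{n\ne0}a_nx_n\overline{y_n}$ and $\|x\|^2=(x,x)$. With $X_n=A_n/\sqrt M$ we have $Q_T/\mu_0=\|X\|^2$.

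Given the Poisson number $N$, the points are independent with distribution proportional to $\Lambda$. Summing over $N$ gives Campbell's formula for real $u$:
\begin{equation}\label{campbell}
E\exp\Big(i\sum_ju(t_j,z_j)\Big)=\exp\int(e^{iu}-1)\,d\Lambda .
\end{equation}
Put $u=y_1u_1+\cdots+y_ru_r$, with each $u_l\in L^r(\Lambda)$, and differentiate the logarithm once in each $y_l$ at zero. This shows that the sums $\sum_ju_l(t_j,z_j)$ have joint cumulant $\int u_1\cdots u_r\,d\Lambda$. By multilinearity the same holds for complex $u_l$. Thus, with $g_n=\langle\gamma(\phi)e^{2\pi in\phi}\rangle$ and $r\le4$,
\begin{equation}\label{key}
\cum(X_{n_1},\ldots,X_{n_r})=M^{1-r/2}\,[\,E(W^r)c_n+\theta\zeta_rg_n\,],
\qquad n=n_1+\cdots+n_r .
\end{equation}

The case $r=1$ reads $EX=b+sg$, where $b_n=\sqrt M\,E(W)c_n$ and $s=\sqrt M\,\theta\zeta_1$. Note that $s^2=\theta^2T\mu_0\mathcal E(w)$, and that $\|b\|\to0$ by (\ref{leak}), since $|E(W)|\le1$. The case $r=2$, with indices $n$ and $-n$, reads $E|X_n-EX_n|^2=1+\theta\zeta_2g_0$. Adding variance and squared mean,
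\begin{equation}\label{exactmean}
E\|X\|^2=1+\theta\zeta_2g_0+\|b+sg\|^2 .
\end{equation}

\subsection{Null distribution}
Under $H$ we have $g=0$. So $E_H\|X\|^2=1+\|b\|^2$, which proves (\ref{mean}) and the necessity claimed in Section 2.

Let $Y=X-b$. The expected product of four centered variables is their joint cumulant plus the three products of pairwise covariances. By (\ref{key}),
\[
E(Y_nY_{-n}Y_kY_{-k})=\kappa+1+|c_{n+k}|^2+|c_{n-k}|^2 .
\]
Multiply by $a_na_k$, sum, and subtract $(E\|Y\|^2)^2=1$. Since $a_k=a_{-k}$,
\begin{equation}\label{exactvar}
\Var\|Y\|^2=\kappa+2\sum_{n,k\ne0}a_na_k|c_{n-k}|^2\ \longrightarrow\ 2\sum_{n\ne0}a_n^2,
\end{equation}
by dominated convergence, as $|c_n|\le c_0=1$. Now $\|X\|^2=\|Y\|^2+2\re(Y,b)+\|b\|^2$, and by Cauchy--Schwarz the middle term has standard deviation at most $2\|b\|\to0$. The standard deviations of $\|X\|^2$ and $\|Y\|^2$ therefore have the same limit, which proves (\ref{var}).

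For (\ref{chi}), let $p(x)=\sum_{0<|n|\le m}p_ne^{2\pi inx}$ be real, and take $u=w(z)p(\phi(t))/\sqrt M$ in (\ref{campbell}). Since $E|W|^3\le[E(W^4)]^{1/2}=\sqrt{M\kappa}$,
\[
\log E\exp\Big(i\sum p_nY_n\Big)=\int(e^{iu}-1-iu)\,d\Lambda
=-\tfrac12\langle p(\phi)^2\rangle+O(\sqrt\kappa)\ \longrightarrow\ -\tfrac12\sum|p_n|^2 .
\]
So the real and imaginary parts of $Y_1,\ldots,Y_m$ converge jointly to independent $N(0,\frac12)$ variables, and the $2|Y_n|^2$ to independent $\chi_2^2$ variables. The harmonics beyond $m$ contribute $\sum_{|n|>m}a_n$ to $E\|Y\|^2$ for every $T$, so Markov's inequality lets $m\to\infty$. Since $\|X-Y\|\to0$, we obtain (\ref{chi}). Finally, $M^{-1}\sum_jw(z_j)^2$ has mean 1 and variance $\kappa$, so it tends to 1 in probability.

\subsection{Power}
We first identify the limit of $g$. There is a constant $C$ such that, for every trigonometric polynomial $p$,
\begin{equation}\label{approx}
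\limsup_{T\to\infty}\,\langle|\gamma(\phi)-p(\phi)|\rangle\le C\int_0^1|\gamma-p| .
\end{equation}
This is immediate if the folded exposure has a bounded density. For Riemann integrable $\gamma$ it follows from Weyl's criterion: if $c_n\to0$ for all $n\ne0$, then $\langle v(\phi)\rangle\to\int_0^1v$ for every Riemann integrable Borel function $v$ of period one. Now $\langle p(\phi)e^{2\pi in\phi}\rangle=\sum_kp_kc_{n+k}\to p_{-n}$, and $p$ can be taken arbitrarily close to $\gamma$ in $L^1$. Hence $g_n\to\gamma_{-n}$. Taking $p=0$ in (\ref{approx}) bounds $g_n$ uniformly in $n$ for large $T$, so
\begin{equation}\label{glimit}
g_0\to0,\qquad\|g\|^2=\sum_{n\ne0}a_n|\gamma_n|^2+o(1).
\end{equation}

By (\ref{exactmean}),
\[
E_K\|X\|^2-E_H\|X\|^2=s^2\|g\|^2+2s\re(b,g)+\theta\zeta_2g_0 .
\]
Since $2|s|\le1+s^2$ and $\theta\zeta_2\le E(W^2)=1$, the last two terms together are at most $(1+s^2)\|b\|\|g\|+|g_0|=o(1+s^2)$ in absolute value. Inserting (\ref{glimit}) and dividing by $\sigma_H/\mu_0\to(2\sum a_n^2)^{1/2}$ proves (\ref{SNR}).

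When the source has phase $\phi_0=\phi-\Delta q$, the only change is that $g_n=\langle\gamma(\phi_0)e^{2\pi in\phi}\rangle$. For $k\ne0$, the average $\langle e^{2\pi i(k\phi_0+n\Delta q)}\rangle$ is the coefficient $c_k$ at offset $n\Delta/k$, so it tends to zero. Thus $\langle p(\phi_0)e^{2\pi in\phi}\rangle=p_{-n}\rho_n+o(1)$, and (\ref{approx}) for $\phi_0$ gives (\ref{glimit}) with $|\gamma_n|^2|\rho_n|^2$ in place of $|\gamma_n|^2$. The rest of the proof is unchanged. For the bound in (\ref{rho}), draw $t$ and $t'$ independently with density proportional to $c$. Then
\[
|\rho_n|^2=E\cos\big(2\pi n\Delta[q(t)-q(t')]\big)\ge1-(2\pi n\Delta)^2\Var q(t),
\]
and $\Var q(t)\le9/16$ because $0\le q\le3/2$.

\end{document}
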